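# Regularity Suffices for Eliminating Hypotheses $a\le c$ in Kleene Semirings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *bound* is a hypothesis $a\le c$, where $a$ is any regular expression and $c$ is a letter, $0$ or $1$. A set $H$ of hypotheses is *eliminable at* a term $y$ if some term $fy$ satisfies $(H\vdash x\le y)\Leftrightarrow(\vdash x\le fy)$ for all $x$. This requires the closure of $y$ under $H$ to be a regular language. We show that for a finite set of bounds it requires nothing else, both in Kleene algebra and in Kleene semirings (Kleene algebra without annihilation). The proof runs a shift-reduce parser inside the algebra. It follows that a finite set of bounds is eliminable at every term exactly when the closures of the constants are regular. The same method proves Kleene algebra complete for every finite monadic Church–Rosser presentation. The main theorem fails for right-hand sides of length two.

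## 1. Introduction

Kleene algebra (KA) [10] reasons about programs through the laws of regular expressions. Facts about particular programs enter as hypotheses, and with arbitrary hypotheses provability is undecidable. The standard remedy, due to Cohen [3], is to *eliminate* them. One compiles a set $H$ into a function $f$ on terms such that, for all $x$,

$$(H\vdash x\le y)\ \Leftrightarrow\ (\vdash x\le fy).\tag{1}$$

For a Hoare hypothesis $a=0$ in KA, one may take $fy=y+\Sigma^*a\Sigma^*$. Cohen later eliminated the same hypothesis from *Kleene semirings* (KS) [4]. These omit the laws $x0=0=0x$, which get in the way of total correctness. There $f$ is intricate, and its verification fills most of the paper.

An elimination has two parts. The *closure* of $y$, which is the set of strings that $H$ puts below $y$, must be shown to be regular. Then the axioms must be shown to prove that this language is below $y$. The first part belongs to formal language theory. The second has been done separately for each family of hypotheses: for product-free $a\le 1$ in [3], for $a\le1$ and $ac\le c$ under side conditions in [13], and for $cc\le c$ in [12].

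The general frameworks do not remove this work. Kozen and Mamouras [11] treat confluent systems that rewrite strings to letters. They assume that the ancestors of each letter form a regular language, and also that this language is provably equal to the letter. Chung and Kappé [2] treat hypotheses whose right sides are strings, and obtain an elimination when a certain automaton construction stops.

The difficulty is that star induction works only at the ends of a string. For example [13, §2.2], the hypotheses $\mathtt{apb}\le\mathtt p$, $\mathtt u\le\mathtt a$, $\mathtt u\le\mathtt p$, $\mathtt u\le\mathtt b$ prove $\mathtt u^{2k+1}\le\mathtt p$ for every $k$, but they do not prove $(\mathtt{uu})^*\mathtt u\le\mathtt p$.

Call a hypothesis $a\le c$ a *bound* if $c$ is a letter, $0$ or $1$. Bounds include Hoare hypotheses, reflexivity, transitivity, the four hypotheses just shown, and any statement that a program $a$ meets an atomic specification $c$.

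Our main result (10) is that for bounds the second part of an elimination is automatic: **if $H$ is a finite set of bounds and the closure of $y$ is regular, then $H$ proves that the closure equals $y$.** This holds in KS and in KA. The hypotheses may overlap, be mutually recursive, and rewrite without confluence or termination. Only the closure of the one term $y$ has to be regular.

So for bounds we obtain an elimination at every term where one can exist, and the provability assumption of [11] is redundant. We also prove the following.

- A finite set of bounds is eliminable at every term iff the closures of the constants are regular. For each fixed such set, provability is in PSPACE (20).
- If $a$ is a finite sum of nonempty strings of letters, then $a\le1$ is eliminable at every term iff $a$ is unavoidable over its own letters (21).
- Adding a Hoare hypothesis to a finite set of bounds preserves eliminability at every term (22).
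- KA is complete and decidable for every finite monadic Church–Rosser presentation, even when closures are not regular (23).
- There are four equations between two-letter strings whose closures are effectively regular but which cannot be eliminated (24).

We do not decide whether a closure is regular, and we give no general bound on the size of $fy$. We do not treat tests. The formulation of elimination in [4] also carries along an arbitrary further set of formulas, and ours does not.

### 1.1 Notation

Fix a finite set $\Sigma$ of *letters*. The *constants* are the letters, $0$ and $1$, and terms are built from them with $+$, $\cdot$ and $^*$. The variables $a,x,y$ range over terms, and $c$ ranges over constants. Unless we say otherwise, $\vdash$ is provability in KS. Letters in hypotheses are not subject to substitution.

Following [4], we treat $0$ as a symbol. A *string* is an element of $\Gamma^*$, where $\Gamma=\Sigma\cup\{0\}$, and $1$ is the empty string. Thus the constants are the strings of length at most one. The variable $b$ ranges over $\Gamma$, and $r,s,t,u,v,w$ range over strings.

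We write $[x]\subseteq\Gamma^*$ for the language of $x$, with $0$ read as a symbol. The languages $[x]$ are exactly the nonempty regular ones. The right quotient of a language is $X/t=\{r: rt\in X\}$.

## 2. Hypothesis Elimination

Let $H$ be a finite set of inequations $a\le v$ whose right sides are strings. A *step* rewrites $rvt$ to $rut$. It is either

- an *$H$-step*, in which $u\in[a]$ for some $(a\le v)\in H$, or
- a *zero step*, in which $u=0$ and $v$ is any string, possibly empty.

The *closure* $D(X)$ is the set of strings reachable from $X$ by steps, and $X$ is *closed* if $D(X)=X$. We write $D_0$ for the closure when $H$ is empty. This combines the closure semantics of [11, 6] with the ordered string model of [4]. The next section proves three basic facts.

**(2)** *If $[x]\subseteq[y]$ then $\vdash x\le y$.*

**(3)** *If $H\vdash x\le y$ then $[x]\subseteq D[y]$. The converse holds when $x$ is a string.*

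**(4)** *$D_0$ effectively preserves regularity, and $\vdash x\le y$ iff $[x]\subseteq D_0[y]$.*

Say that $H$ is *eliminable at $y$* if some term $fy$ satisfies (1), and *eliminable* if this holds for every $y$. In the latter case $H\vdash fy=y$, and $H\vdash x=y$ iff $\vdash fx=fy$.

**(5)** *$H$ is eliminable at $y$ iff both of the following hold:*

- *(R) $D[y]=[y']$ for some term $y'$;*
- *(P) $H\vdash y'\le y$.*

*Proof.* Given (R) and (P), we may take $fy=y'$:

$$\begin{array}{lll}
H\vdash x\le y&\Rightarrow&\{(3),\ \text{(R)}\}\\
[x]\subseteq[y']&\Rightarrow&\{(2)\}\\
\vdash x\le y'&\Rightarrow&\{\text{(P)}\}\\
H\vdash x\le y.
\end{array}$$

Conversely, assume (1). Letting $x$ range over strings, (3) and (4) give $D[y]=D_0[fy]$, which is regular. This is (R). By (4) we have $\vdash y'\le fy$, so (1) gives (P). $\square$

Our aim is to show that (R) implies (P) when $H$ consists of bounds.

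## 3. Kleene Semirings

In a Kleene semiring, $+$ is associative, commutative and idempotent with unit $0$. The product is associative with unit $1$, and it distributes over $+$ on both sides. With $x\le y$ standing for $x+y=y$, the star satisfies

$$x^*=1+x+x^*x^*,\qquad xy\le x\Rightarrow xy^*=x,\qquad xy\le y\Rightarrow x^*y=y.$$

It is convenient to calculate with languages instead of terms. Let $K$ be the KS of terms modulo provable equality under a given set $H$ of hypotheses. Adjoin a new element $\bot$ that is a unit for $+$, annihilates on both sides, and has $\bot^*=1$. Every axiom instance involving $\bot$ is immediate, so the result is a Kleene algebra with zero $\bot$.

Interpret each symbol of $\Gamma$ as its class in $K$. By Kozen's completeness theorem [10], every regular language over $\Gamma$ now has a well-defined value, and taking values is a KA homomorphism. Write $X\sqsubseteq Y$ if the value of $X$ is at most that of $Y$. Then:

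- $X\subseteq Y$ implies $X\sqsubseteq Y$;
- union, product and star are monotone for $\sqsubseteq$;
- both induction rules hold, also for matrices [10];
- $[x]\sqsubseteq[y]$ iff $H\vdash x\le y$.

Taking $H$ empty proves (2).

*Proof of (3).* The operator $D$ preserves unions, and $D(X)D(Y)\subseteq D(XY)$. Hence having the same closure is a congruence on nonempty languages, and the quotient is ordered by $X\subseteq D(Y)$. The law $0+x=x$ holds in the quotient because $0\in D(X)$. The other equations already hold for languages. If $XY\subseteq D(X)$ then $XY^k\subseteq D(X)$ for all $k$, which gives one induction rule, and the other is symmetric. So the quotient is a KS, and it satisfies $H$.

For the converse, each step replaces a substring by one that is provably below it. $\square$

The next fact is standard (see [13, Prop. 3.7]). Automata have transitions labelled by constants, and $X_q$ is the set of strings leading from an initial state to the state $q$.

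**(6)** *Let $Y_q$ be regular languages such that $1\sqsubseteq Y_q$ for each initial $q$, and $Y_p\,c\sqsubseteq Y_q$ for each transition $p\xrightarrow{c}q$. Then $X_q\sqsubseteq Y_q$ for all $q$.*

*Proof.* Let $I$ be the initial row vector and $A$ the transition matrix. We have $I\sqsubseteq Y$ and $YA\sqsubseteq Y$, so $X=IA^*\sqsubseteq YA^*\sqsubseteq Y$. $\square$

**(7)** *Add to an automaton some transitions $p\xrightarrow{c}q$, each parallel to a path whose label $v$ satisfies $c\sqsubseteq v$. Then the new language is $\sqsubseteq$ the old one.*

*Proof.* Apply (6) to the new automaton, taking $Y_q$ to be the old $X_q$. $\square$

*Proof of (4).* In an automaton for $X$, add $p\xrightarrow{0}q$ whenever $q$ is reachable from $p$, including when $p=q$. The new automaton accepts the strings obtained from $X$ by replacing disjoint substrings with $0$. This language is $D_0(X)$, and $D_0(X)\sqsubseteq X$ by (7). Together with (3), this proves the equivalence. $\square$

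The following fact lets us perform any number of reductions at the right end of a string.

**(8)** *Let $E$ be a finite set of strings and $N$ a regular language. Let $A$ be an $E\times E$ matrix of regular languages with $A_{s's}\,s\sqsubseteq s'$ for all $s',s$. Put*

$$B_s=\bigcup_{s'\in E}(N/s')\,(A^*)_{s's}.$$

*Then $N/s\subseteq B_s$, $\ B_{s'}A_{s's}\subseteq B_s$, and $B_s\,s\sqsubseteq N$.*

*Proof.* The inclusions are clear. The column vector $e=(s)_{s\in E}$ satisfies $Ae\sqsubseteq e$, so $A^*e\sqsubseteq e$. Therefore $B_s\,s\sqsubseteq\bigcup_{s'}(N/s')\,s'\subseteq N$. $\square$

**(9)** *If no right side of $H$ contains $0$, then $D(X)=D_0(X')$, where $X'$ is the closure of $X$ under $H$-steps alone.*

*Proof.* An $H$-step that follows a zero step acts to the left or to the right of the new $0$. So the two steps can be exchanged. $\square$

KA is itself KS plus the bounds $b0\le0$ and $0b\le0$ for $b\in\Gamma$. Indeed, these give $\Gamma^*0\Gamma^*\le0$ by induction, and every term is below $\Gamma^*$. When $H$ contains these bounds, $D[y]$ consists of all strings containing $0$ together with the usual closure of $y$ over $\Sigma$, as defined in [6]. Strings containing $0$ vanish in KA. Hence (5) and the theorem below also hold for KA and the usual closure.

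## 4. Eliminating $a\le c$

In this section and the next two, $H$ is a finite set of bounds.

**(10) Theorem.** *If $D[y]$ is regular, then $H\vdash y'=y$ for every term $y'$ with $[y']=D[y]$. Consequently:*

- *$H$ is eliminable at $y$ iff $D[y]$ is regular.*
- *In that case, $H\vdash x\le y$ iff $[x]\subseteq D[y]$, for all $x$.*
- *There is an algorithm that, given $H$ and $y$, halts exactly in that case and outputs $fy$.*

The idea is to view $H$ as a grammar and to parse the strings of $R=D[y]$ back into $[y]$. The parser reads from left to right. It makes a reduction as soon as it can do so without leaving $R$. Whether a reduction is allowed depends on the unread input $t$, but only through the quotient $R/t$. This is the regular lookahead of LR-regular parsing [5].

Because $R$ is closed, a reduction that was forbidden can never become allowed later. So the parser only ever works at the top of its stack. The stack is unbounded, but its possible contents form one regular language for each of the finitely many quotients. These languages are the invariant for an induction.

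Two things obstruct this plan. Some steps do not lengthen a string, so undoing them need not terminate. Also, in KS a zero step may replace any substring at all. We remove both obstacles by working modulo $00=0$ and postponing all steps that do not add letters.

The *weight* $\|w\|$ is the number of occurrences of letters in $w$; the symbol $0$ does not count. Let $\equiv$ be the congruence on strings generated by $00\equiv0$. Two strings are equivalent iff they have the same sequence of letters and contain zeros in the same gaps, counting the two end gaps. Let $\langle X\rangle$ be the set of strings equivalent to a member of $X$. Zero steps turn $0$ into $00$ and back, so every closed $X$ satisfies $\langle X\rangle=X$.

For constants $c$ and symbols $b_1,\dots,b_k$ with $k\ge0$, define

$$\begin{aligned}
T_c&=\{w\in D(c):\|w\|\le\|c\|\},\\
\tau(b_1\cdots b_k)&=\langle 0^*\,T_{b_1}\cdots T_{b_k}\rangle,\\
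P_c&=\{u:\ u\in\tau[a]\text{ for some }(a\le c)\in H,\ \ \|u\|>\|c\|\},
\end{aligned}$$

where $\tau$ is extended to languages by union. Thus $\tau$ performs the postponed steps, and $P_c$ lists the productions of $c$ that remain.

Say that $w$ *reduces to* $rct$ if $w\equiv rut$ for some $u\in P_c$. A reduction lowers the weight. For a closed language $Q$, put

$$n(Q)=\{w\in Q:\ w\text{ reduces to no string of }Q\}.$$

The next section proves the following, for regular $X$ and closed regular $Q$. All the languages involved are regular.

$$\begin{array}{ll}
(12)&\tau(X)\sqsubseteq X\\
(14)&n(D(X))\subseteq\tau(X)\\
(18)&Q\sqsubseteq n(Q)
\end{array}$$

*Proof of (10).* If $D[y]$ is regular, then

$$\begin{array}{lll}
D[y]&\sqsubseteq&\{(18)\}\\
n(D[y])&\subseteq&\{(14)\}\\
\tau[y]&\sqsubseteq&\{(12)\}\\
[y].
\end{array}$$

Since also $[y]\subseteq D[y]$, we get $H\vdash y'=y$. The first two consequences follow from (5), (2) and (3).

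The algorithm enumerates terms $y'$ together with proofs of $H\vdash y'\le y$. It stops when $[y']$ contains $[y]$ and is closed. This test is decidable, because the image of a regular language under one step is effectively regular. By (3), a term that passes has $[y']=D[y]$. By what we just proved, some term passes if $D[y]$ is regular. $\square$

## 5. Properties of $\tau$ and $n$

### 5.1 Properties of $\tau$

**(11)** *If $X$ is regular, then $\langle X\rangle$ is regular and $\langle X\rangle\sqsubseteq X$.*

*Proof.* In an automaton for $X$, add a $0$-transition parallel to each path labelled $0^k$ with $k\ge1$. This is an instance of (7). Then substitute $0^*0$ for $0$ in an expression for the new language. The result denotes $\langle X\rangle$. Since $0\le1$, we have $0^*\le1$, so the substitution does not increase the value. $\square$

**(12)** *If $X$ is regular, then $\tau(X)$ is regular and $\tau(X)\sqsubseteq X$. Moreover, for all $v$, $w$ and $c$,*

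$$w\in\tau(w)\subseteq D(w),\qquad \tau(c)=T_c,\qquad\tau(vw)=\langle\tau(v)\tau(w)\rangle,\qquad T_0\subseteq\tau(v).$$

*Proof.* Only finitely many $\equiv$-classes have weight at most one. So $T_c=\langle F\rangle$ for a finite set $F\subseteq D(c)$. By (3) and (11), $T_c$ is regular and $T_c\sqsubseteq c$. We obtain $\tau(X)$ by substituting $T_b$ for each $b$ in an expression for $X$, multiplying by $0^*$, and applying $\langle\cdot\rangle$. Each operation preserves regularity and does not increase the value.

The first displayed property follows from $b\in T_b\subseteq D(b)$. The next two follow from $T_1=0^*$ and $0^*T_c0^*=T_c=\langle T_c\rangle$.

For the last, let $u\in T_0$. Then $u\in0^*=\tau(1)$. Also $u\in T_b$ for every $b$, because $0\in D(b)$. If $v$ has length $k\ge1$, then $u\equiv u^k\in\tau(v)$. $\square$

### 5.2 Properties of $n$

**(13)** *$P_c$ is regular, $P_c\subseteq D(c)$, and $P_c\sqsubseteq c$. If $Q$ is closed and regular, then $n(Q)$ is regular.*

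*Proof.* The claims about $P_c$ follow from (12). The language $U=\bigcup_c\{rut: rct\in Q,\ u\in P_c\}$ is the image of $Q$ under a rational transduction, so it is regular. Finally, $n(Q)=Q\setminus\langle U\rangle$. $\square$

**(14)** *$n(D(X))\subseteq\tau(X)$.*

*Proof.* Let $w\in n(D(X))$, and take a sequence of steps $w_0\to\cdots\to w_k=w$ with $w_0\in X$. We have $w\in\tau(w_k)$. It suffices to show that $w\in\tau(w_i)$ implies $w\in\tau(w_{i-1})$.

Write $w_{i-1}=rvt$ and $w_i=rut$. By (12), $w\equiv r'u't'$ with $r'\in\tau(r)$, $u'\in\tau(u)$ and $t'\in\tau(t)$. By (12) again, it is enough to prove $u'\in\tau(v)$.

For a zero step, $u'\in\tau(0)=T_0\subseteq\tau(v)$.

For an $H$-step, $v=c$ and $u\in[a]$ for some $(a\le c)\in H$. So $u'\in\tau[a]\subseteq D(c)$. If $\|u'\|>\|c\|$, then $u'\in P_c$ and $w$ reduces to $r'ct'$. But $r'ct'\in\tau(w_{i-1})\subseteq D(X)$, which contradicts the choice of $w$. Hence $\|u'\|\le\|c\|$, and $u'\in T_c=\tau(c)$. $\square$

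### 5.3 The parser

Let $E$ be the finite set of strings $c\rho$, where $c$ is a constant and $\rho\in\{1,0\}$. It contains $\Gamma$. Its members can be cancelled in the following sense.

**(15)** *If $s\in E$, $ws\equiv rt$ and $\|t\|>0$, then there is a string $v$ with $w\equiv rv$ and $vs\equiv t$.*

*Proof.* Write $t=t_0b0^j$ with $b\in\Sigma$, and compare the last letters of $ws$ and $rt$.

If $s$ contains a letter, then $s=b0^i$ with $0^i\equiv0^j$, and $w\equiv rt_0$. Take $v=t_0$.

Otherwise $s=0^i$. Then $w=w_0b0^k$ with $w_0\equiv rt_0$ and $0^{k+i}\equiv0^j$. Take $v=t_0b0^k$. $\square$

For $s',s\in E$, define

$$A_{s's}=\Big\langle\bigcup\{P_c\,\rho:\ c\rho=s',\ \rho\in\{1,0\}\}\Big\rangle\Big/s.$$

By (11) and (13), this language is regular, and

$$A_{s's}\,s\subseteq D(s'),\qquad A_{s's}\,s\sqsubseteq s'.$$

Every right quotient of a closed language is closed, so $n(Q/s)$ is defined. The next fact says that the parser never has to reach below the top of its stack.

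**(16)** *Let $Q$ be closed, $s\in E$ and $w\in n(Q/s)$. Suppose $ws\notin n(Q)$. Then $w\equiv w'v$ for some $s'\in E$, $w'\in n(Q/s')$ and $v\in A_{s's}$ with $\|w's'\|<\|ws\|$.*

*Proof.* Since $ws\in Q\setminus n(Q)$, we have $ws\equiv rut$ with $u\in P_c$ and $rct\in Q$.

Suppose $\|t\|>0$. By (15), $w\equiv rut'$ with $t's\equiv t$. Then $w$ reduces to $rct'$, which lies in $Q/s$. This contradicts $w\in n(Q/s)$.

So $t\equiv\rho$ for some $\rho\in\{1,0\}$. Put $w'=r$ and $s'=c\rho$. Then $w'\in Q/s'$ and $\|w's'\|<\|ws\|$. We have $ws\equiv w'(u\rho)$ and $\|u\|>0$, so (15) gives $v$ with $w\equiv w'v$ and $vs\equiv u\rho$. Thus $v\in A_{s's}$.

It remains to show $w'\in n(Q/s')$. Suppose $w'$ reduces to some $w''\in Q/s'$. Since $vs\in D(s')$ and $Q$ is closed,

$$w''vs\in D(w''s')\subseteq Q.$$

So $w\equiv w'v$ reduces to $w''v\in Q/s$, which again contradicts $w\in n(Q/s)$. $\square$

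**(17)** *If $Q$ is closed and regular, then $n(Q/b)\,b\sqsubseteq n(Q)$ for each $b\in\Gamma$.*

*Proof.* Form the languages $B_s$ of (8) from $A$ and $N=n(Q)$. We show by induction on $\|ws\|$ that $w\in n(Q/s)$ implies $w\in\langle B_s\rangle$.

If $ws\in N$, then $w\in N/s\subseteq B_s$. Otherwise, (16) and the induction hypothesis give $w\in\langle B_{s'}A_{s's}\rangle\subseteq\langle B_s\rangle$. Therefore

$$\begin{array}{lll}
n(Q/b)\,b&\subseteq&\{\text{above}\}\\
\langle B_b\rangle\,b&\sqsubseteq&\{(11)\}\\
B_b\,b&\sqsubseteq&\{(8)\}\\
n(Q).&&\square
\end{array}$$

**(18)** *If $Q$ is closed and regular, then $Q\sqsubseteq n(Q)$.*

*Proof.* Build an automaton whose states are the finitely many right quotients $S$ of $Q$. Its transitions are $S/b\xrightarrow{b}S$, and $S$ is initial when $1\in S$. By induction on length, the strings leading to the state $S$ are exactly the members of $S$.

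Apply (6) with $Y_S=n(S)$. The empty string has no reductions, so $1\in n(S)$ for initial $S$. The condition on transitions is (17). $\square$

This completes the proof of (10).

## 6. Eliminable Sets of Bounds

By (10), what remains of elimination is a question about languages. Let $M=D(0)$. Let $\mu(X)$ be the set of strings obtained from $X$ by replacing any number of disjoint substrings, possibly empty, with strings of $M$. As in [4], $pX$ and $sX$ denote the sets of prefixes and of suffixes of strings of $X$, so $psX$ is the set of substrings.

Call an $H$-step *proper* if it comes from a bound $a\le c$ with $c\ne0$. Every other step replaces a substring with a string of $M$. We have

$$pM\cdot M\cdot sM\subseteq M,\qquad M\cdot psM\cdot M\subseteq M.\tag{$*$}$$

For the first inclusion, rewrite $0$ to $00$ and then to any string of $MM$. Replace a middle part by $0$, and expand that $0$. For the second, expand $0$ to a string of $M$, replace both ends by $0$, and expand those.

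**(19)** *If $X$ is closed under proper steps, then $D(X)=\mu(X)$.*

*Proof.* Clearly $X\subseteq\mu(X)\subseteq D(X)$, so we show that $\mu(X)$ is closed. A string of $\mu(X)$ consists of retained pieces of a string of $X$ and of blocks from $M$. A proper step acts within one piece or one block, and both $X$ and $M$ are closed under it.

Any other step creates a new block. Merge it with what remains of the blocks that it overlaps. By $(*)$ the merged block lies in $M$, and it stands in place of a substring of the original string. $\square$

**(20) Theorem.** *A finite set $H$ of bounds is eliminable iff $D(c)$ is regular for every constant $c$. For each fixed such $H$, the problem $H\vdash x\le y$ is in PSPACE.*

*Proof.* Necessity follows from (5). For sufficiency, define

$$\sigma(b_1\cdots b_k)=D(1)D(b_1)\cdots D(b_k).$$

Then $X\subseteq\sigma(X)\subseteq D(X)$. A proper step acts within one factor, so $\sigma(X)$ is closed under proper steps. By (19), $D(X)=\mu(\sigma(X))$.

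Both $\sigma$ and $\mu$ are rational transductions that depend only on $H$. So $D[y]$ has a nondeterministic automaton of size polynomial in that of $y$. By (10), provability is an inclusion between such automata. $\square$

### 6.1 Eliminating $a\le1$

Let $I$ be a finite set of nonempty strings of letters, and let $\Delta$ be the set of letters that occur in it. Call $I$ *unavoidable* if every sufficiently long string over $\Delta$ has a substring in $I$. Let $J$ be the closure of $\{1\}$ under inserting members of $I$ at arbitrary positions. Ehrenfeucht, Haussler and Rozenberg [7] proved that $J$ is regular iff $I$ is unavoidable.

**(21)** *Let $[a]=I$. In both KS and KA, the hypothesis $a\le1$ is eliminable iff $I$ is unavoidable.*

*Proof.* In KS, (9) gives $D(c)=D_0(JcJ)$. In KA, $D(c)=JcJ\cup\Gamma^*0\Gamma^*$. In both cases $J=D(1)\cap\Sigma^*$. So all the languages $D(c)$ are regular iff $J$ is, and (20) applies. $\square$

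For example, $\mathtt{aa}+\mathtt{bb}+\mathtt{aba}\le1$ is eliminable, while $\mathtt{aa}+\mathtt{bb}\le1$ is not. The regularity proof in [7] uses well-quasi-orders and says nothing about provability. By (10), it does not need to.

### 6.2 Eliminating multiple hypotheses

In KA, Hoare hypotheses combine with other eliminations [8, 4]. The argument of [4] uses the form $y+\Sigma^*a\Sigma^*$ of the elimination function, which is not available in KS. For bounds, the conclusion holds in KS all the same.

**(22)** *If $H'$ is an eliminable finite set of bounds, then so is $H=H'\cup\{a\le0\}$, for every term $a$.*

*Proof.* Let $D'$ be the closure for $H'$. By (19), $D(X)=\mu(D'(X))$. So it suffices to show that $M=D(0)$ is regular. We use Cohen's expression $m$ from [4], with the regular language $Z=D'[a]$ in place of $a$:

$$W=(sZ)^*\,(psZ)\,(pZ)^*,\qquad m=(pZ)^*\,Z\,(WZ)^*\,(sZ)^*.$$

Since $Z\subseteq M$, repeated use of $(*)$ gives $m\subseteq M$. For the converse, $0\in Z\subseteq m$, so it is enough to show that $m$ is closed.

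The languages $Z$, $pZ$, $sZ$ and $psZ$ are closed under proper steps, and hence so is $m$. Every other step replaces a substring with a string of $Z$. The language $W$ contains $pW$, $W\,pZ$ and $p((sZ)^*)$, which gives $pm\subseteq(pZ)^*(ZW)^*$. Symmetrically, $sm\subseteq(WZ)^*(sZ)^*$. Therefore $pm\cdot Z\cdot sm\subseteq m$. $\square$

Taking $H'$ empty recovers the elimination of Hoare hypotheses from [4], in the form (1).

## 7. Eliminating $u=c$

For equations, the parser can succeed even when closures are not regular. In this section we work in KA.

Let $G$ be a finite set of equations $u=c$, where $u\in\Sigma^+$ is longer than $c$. Orient them from left to right, and add the rules $b0\to0$ and $0b\to0$ for $b\in\Gamma$. Call $G$ a *monadic Church–Rosser presentation* if the resulting system is confluent. Write $\nu(X)$ for the set of normal forms of the strings of $X$.

Examples are the usual presentations of free groups and of the bicyclic and polycyclic monoids. Their congruence classes are not regular, so [11] does not cover them. A related algebra of stack operations is axiomatized in [9].

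**(23) Theorem.** *Let $G$ be a finite monadic Church–Rosser presentation. From a term $x$ one can compute a term $fx$ with $[fx]=\nu[x]$. In KA, $G\vdash x=fx$, and*

$$(G\vdash x=y)\ \Leftrightarrow\ (\nu[x]\cup\{0\}=\nu[y]\cup\{0\})\ \Leftrightarrow\ (\vdash fx=fy).$$

*Proof.* Here $\sqsubseteq$ refers to $G$ and the annihilation laws. Let $X$ be regular.

First we show $\nu(X)\sqsubseteq X$. In an automaton for $X$, add $p\xrightarrow{c}q$ whenever a path from $p$ to $q$ spells the left side of a rule $u\to c$. Repeat until nothing changes. This is the standard construction for the descendants of $X$ [1]. Intersecting with the irreducible strings shows that $\nu(X)$ is effectively regular, and (7) gives $\nu(X)\sqsubseteq X$.

Next we show $X\sqsubseteq\nu(X)$. Take an automaton for $X$ with labels in $\Gamma$, and apply (6) with $Y_q=\nu(X_q)$. The initial condition is clear. Fix a transition $p\xrightarrow{b}q$. In (8), let $E$ be the set of constants, let $N=Y_q$, and let

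$$A_{s's}=\{v: vs\to s'\text{ is a rule}\}.$$

We claim that if $w$ is irreducible and the normal form of $ws$ lies in $N$, then $w\in B_s$. Use induction on the length of $ws$. If $ws$ is irreducible, then $w\in N/s$. Otherwise any redex includes the final symbol $s$, so $w=w'v$ with $v\in A_{s's}$ for some $s'$. The prefix $w'$ is irreducible, and $w's'$ is shorter than $ws$ and has the same normal form. Hence $w\in B_{s'}A_{s's}\subseteq B_s$.

The claim gives $Y_p\subseteq B_b$, so $Y_p\,b\sqsubseteq Y_q$ by (8). Now (6) yields $X\sqsubseteq\nu(X)$, and therefore $G\vdash x=fx$.

Finally, consider the monoid presented by the rules. Its subsets that contain $0$ form a KA satisfying $G$. So the first condition in the theorem implies the second. The second implies the third by (2), and the third implies the first because $G\vdash x=fx$ and $G\vdash y=fy$. $\square$

## 8. Longer Right-Hand Sides

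Theorem (10) does not extend to right sides of length two, even if every closure is regular. Let $\Sigma=\{d_0,d_1,d_2,e\}$, and let $H$ consist of both directions of

$$d_0d_2=d_1d_0,\qquad d_1d_2=d_2d_0,\qquad d_0e=d_1e,\qquad d_1e=d_2e.$$

**(24) Theorem.** *For this $H$, the closure $D$ effectively preserves regularity, and $[d_1^*e]\subseteq D[d_0^*e]$. But $H$ does not prove $d_1^*e\le d_0^*e$ in KS or in KA. So $H$ is not eliminable in either.*

*Proof.* Read a string of the $d_i$ as a base-two numeral with digits $0,1,2$, most significant first. The first two equations preserve length and value. Applied from left to right, they lower the digit sum, and they stop at a numeral in $d_2^k\{d_0,d_1\}^{l-k}$, where $l$ is the length.

For a given $k$, these numerals have distinct values in the interval

$$[\,2^{l+1}-2^{l-k+1},\ \ 2^{l+1}-2^{l-k}).$$

The intervals are disjoint. So numerals of the same length and value are interconvertible.

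If $k<l$, the last digit is not $d_2$. When $e$ follows, one of the last two equations then raises the value by one. Hence all numerals of the same length are interconvertible in front of $e$. In particular, $[d_1^*e]\subseteq D[d_0^*e]$.

It follows that two strings of $\Gamma^*$ are related by $H$-steps iff both of these hold:

- they have the same length, with $e$ and $0$ in the same positions;
- corresponding maximal numerals that are not followed by $e$ have equal values.

A finite automaton reading both strings can check this. It tracks the difference between the values read so far, and a difference outside $\{-1,0,1\}$ can never return to zero. By (9) and (4), $D$ effectively preserves regularity.

For unprovability we construct a model. For $X,Y\subseteq\Sigma^*$, write $X\preceq Y$ if there is a polynomial $\pi$, with nonnegative coefficients, such that each $w\in X$ can be converted to a string of $Y$ in at most $\pi(|w|)$ $H$-steps. These steps preserve length, so $\preceq$ is a preorder. It contains inclusion, union is its join, and product and star are monotone for it.

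Suppose $XY\preceq Y$ with bound $\pi$. A string $w\in X^*Y$ can be converted into $Y$ by absorbing its nonempty $X$-factors one at a time, from the right. This takes at most $|w|\,\pi(|w|)$ steps. So $X^*Y\preceq Y$, and the other induction rule is symmetric.

Identifying languages that are mutually related by $\preceq$ therefore gives a KA that satisfies $H$. But each step changes the value of a numeral by at most one, so converting $d_1^le$ to $d_0^le$ takes at least $2^l-1$ steps. Thus $d_1^*e\le d_0^*e$ fails in this model, and (P) fails at $y=d_0^*e$. $\square$
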